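\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Bi}{\mathrm{Bi}}
\newcommand{\Epost}{\mathrm{E}_{\rm post}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\head}[1]{\par\vspace{3mm}\noindent{\bf #1}}
\newcommand{\sect}[2]{\par\vspace{5mm}\noindent{\bf #1. #2}\setcounter{section}{#1}\setcounter{equation}{0}\par}
\newcommand{\pf}{\par\vspace{2mm}\noindent Proof. }
\newcommand{\done}{\hfill$\Box$\par\vspace{2mm}}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}

\begin{document}

\begin{center}
{\Large The Price of a Data-Free Prior for Conditional Inference}

{\Large in Stratified $2\times2$ Tables}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The priors of Yanagimoto and Miyata for the conditional MLE depend on the observed ancillary statistic.
We determine the cost of removing this dependence in a series of $2\times2$ tables with $m\ge2$ trials in each arm and a common log odds ratio $\psi$.
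The priors treated make the intercepts independent given $\psi$, with a common law that is free of the data and of the number of tables, and have predictive probabilities continuous in $\psi$.
If the posterior of $\psi$ is consistent at every real value as the number of tables grows, then the central total of a table has prior predictive probability at most $(132/m)^m$.
Moreover, the posterior mean of an intercept can be in error by $\log m-O(1)$.
We construct a consistent prior under which every total has probability at least $(Cm)^{-m}$, so the rate $m^{-m}e^{O(m)}$ is sharp.
When consistency is required only on an interval containing $[0,B]$, an error of $B/4-O(1)$ persists for all large $m$.
\end{abstract}

\noindent{\bf AMS 2020 subject classification}: Primary 62F15; secondary 62F12, 44A60

\noindent{\bf Keywords}: Conditional likelihood, data-dependent prior, moment problem, Neyman--Scott problem, odds ratio, posterior consistency

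\sect{1}{Introduction}

Conditioning on the totals is the classical way to estimate an odds ratio shared by many $2\times2$ tables.
For $k=1,\dots,K$ let $x_{k1}$ and $x_{k2}$ be independent binomial counts, each based on $m\ge2$ trials, with the logits $\xi_k+\psi/2$ and $\xi_k-\psi/2$.
Write $\bx_k=(x_{k1},x_{k2})$, and let $t_k=x_{k1}+x_{k2}-m$ be the centered total.
The density of a table factors as
\begin{equation}
p(\bx_k|\xi_k,\psi)\,=\,pm(t_k|\xi_k,\psi)\,pc(\bx_k|t_k,\psi).
\label{fact}
\end{equation}
The conditional MLE, which uses only the second factor, is consistent as $K\to\infty$.
In this way it escapes the difficulty found by Neyman and Scott (1948).

Yanagimoto and Miyata (2022) obtained the conditional MLE as a posterior mode, taking the reciprocal of the profiled first factor as a prior.
After multiplication by the Jeffreys prior, the posterior mean of the canonical parameter agrees with this mode up to $O(n^{-2})$ in a single stratum of size $n$.
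They treat two binomials in their Example 3.4, propose a product over strata in their subsection 4.4, and argue that the nuisance components should be estimated along with $\psi$.
Their priors can depend on the observed totals, a feature which they acknowledge and accept on practical grounds.

Our aim is to decide whether this feature can be removed.
Existing results are encouraging.
Data-free priors can eliminate the leading term of the incidental parameter bias in various models, see Lancaster (2002), Arellano and Bonhomme (2009) and Yan et al.\ (2026).
The closest work is Rice (2004).
He showed that the conditional likelihood of a Rasch model, of which \eqref{fact} is a special case, can always be obtained exactly as an integrated likelihood, and he characterized the mixing distributions that achieve this.
Matched pairs were studied further in Rice (2008).
We know of no earlier bound on how informative such a mixing distribution has to be in large strata.

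We prove three results for the product priors of Definition 1 below.
The first is a lower bound.
A prior that is consistent for all real $\psi$ gives probability at most $(132/m)^m$ to the total $t_k=0$, and it displaces the posterior of some bounded intercept by $\log m-O(1)$.
Hence it cannot also estimate the intercepts consistently as $m\to\infty$.
The second is an example attaining the bound.
If $\rho_m$ is the supremum, over these consistent priors, of the smallest prior predictive probability of a total, then
\begin{equation}
(Cm)^{-m}\,\le\,\rho_m\,\le\,(132/m)^m .
\label{main}
\end{equation}
For comparison, at $\psi=0$ a uniform prior on the success probability gives $1/(2m+1)$ to every total.
The third result is that the inconsistency for the intercepts remains when $\psi$ is confined to a fixed, sufficiently long interval about zero.

Section 2 contains the definitions and the lower bound.
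The example is constructed in Section 3, and a bounded range of $\psi$ is treated in Section 4.
Section 5 discusses the role of data dependence and the scope of the results.
Throughout, $C$ denotes a positive absolute constant, which may change from line to line.

\sect{2}{Data-free priors and a lower bound}

We first reduce consistency to an identity for the law of the total, and then test this identity against suitable polynomials.

\head{2.1. Definitions}

Set $a=|\psi|/2$, and define $b_j(\psi)$ for $|j|\le m$ by $\sum_j b_j(\psi)u^j=(u+u^{-1}+2\cosh a)^m$.
Then
$$
pm(j|\xi,\psi)=\frac{b_j(\psi)e^{j\xi}}{(2\cosh\xi+2\cosh a)^m},\qquad
b_j(\psi)=\frac1{2\pi}\int_{-\pi}^{\pi}(2\cos\phi+2\cosh a)^m\cos j\phi\,d\phi .
$$
In particular $0<b_j=b_{-j}\le b_0$ and $b_j(0)=\binom{2m}{m+j}$.

\head{Definition 1.}
A {\it data-free prior} on an open interval $J$ has the form $\pi(\psi)d\psi\prod_k G_\psi(d\xi_k)$.
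Here $\pi$ is a positive continuous probability density on $J$, and $G_\psi$ is a kernel of finite nonzero measures on $\mathbb R$.
Both may depend on $m$, but not on $K$ or the data.
The functions $c_j(\psi)=\int pm(j|\xi,\psi)G_\psi(d\xi)$ are assumed to be continuous.

\head{Definition 2.}
The prior is {\it consistent} if, whenever all the tables are generated from one point $(\xi_0,\psi_0)\in\mathbb R\times J$, the posterior probability of every neighborhood of $\psi_0$ tends to one in probability as $K\to\infty$.

\vspace{3mm}
The mass of $G_\psi$ may depend on $\psi$, so stratum-wise penalty factors are allowed.
An infinite mass would make some $c_j(\psi)$ infinite.
The next proposition identifies the consistent priors with those reproducing the conditional likelihood, which is the class studied by Rice (2004).

\head{Proposition 2.1.}
A data-free prior is consistent if and only if every $c_j(\psi)$ is constant on $J$.

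\pf
The integrated likelihood is $\prod_k pc(\bx_k|t_k,\psi)c_{t_k}(\psi)$.
Since a table has finitely many outcomes, its logarithm divided by $K$ converges locally uniformly, almost surely, to the corresponding expectation.
If the $c_j$ are constant, the logarithm is concave and the limit has its unique maximum at $\psi_0$.
Consistency follows.

Conversely, consistency forces $\psi_0$ to maximize the limit.
Fix $\psi_0$, let $\delta=|\psi_1-\psi_0|$ be small, and put $h(j)=\log\{c_j(\psi_1)/c_j(\psi_0)\}$.
The Kullback--Leibler divergences between the two conditional laws are $O(\delta^2)$.
Taking $\psi_0$ and $\psi_1$ in turn as the true value gives $\E_{\xi,\psi_0}h(t)\le O(\delta^2)$ and $\E_{\xi,\psi_1}h(t)\ge-O(\delta^2)$.
These expectations differ by $O(\delta\|h\|)$, so $\E_{\xi,\psi_0}h(t)=O(\delta^2+\delta\|h\|)$.
For $2m+1$ distinct values of $\xi$ the matrix $(pm(j|\xi,\psi_0))$ is a rescaled Vandermonde matrix.
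Inverting it yields $\|h\|=O(\delta^2+\delta\|h\|)$, and hence $\|h\|=O(\delta^2)$.
Thus $\log c_j$ has derivative zero everywhere.
\done

For a consistent prior we normalize $G_\psi$ so that $\sum_jc_j=1$.
Then $(c_j)$ is the prior predictive law of a total.
For $|\mathrm{Re}\,z|\le m$ set
\begin{equation}
M_\psi(z)=\int\frac{e^{z\xi}\,G_\psi(d\xi)}{(2\cosh\xi+2\cosh a)^m},\qquad\text{so that}\quad M_\psi(j)=\frac{c_j}{b_j(\psi)} .
\label{mom}
\end{equation}
This function is log-convex on $[-m,m]$.
Moment representations of this kind are standard for Rasch models, see Cressie and Holland (1983) and Lindsay, Clogg and Grego (1991).

\head{2.2. The lower bound}

\head{Theorem 2.1.}
Every consistent data-free prior on $J=\mathbb R$ satisfies
$$
\sqrt{c_Nc_{-N}}\,\ge\,(N/132)^N c_0\qquad(1\le N\le m).
$$
In particular, $c_0\le(132/m)^m$.

\pf
Let $U>0$ be a random variable with $\E U^j=M_0(j)/M_0(0)$, and let $Z$ be an independent standard exponential variable.

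{\it Step 1.}
Let $Q_\pm(u)=\sum_{j=0}^m q_j^\pm u^j$ be nonnegative on $[0,\infty)$, with $Q_\pm(0)=1$.
We claim that
\begin{equation}
\E\,Q_+(ZU)+\E\,Q_-(Z/U)\,\ge\,1 .
\label{cert}
\end{equation}
Define $w(\pm j)=q_j^\pm(m+j)!/\{m!\binom mj\}$ for $0\le j\le m$.
The sum $\sum_{j\ge0}w(\pm j)\binom mj u^j$ is the mean of $Q_\pm(uY)$ for a gamma variable $Y$ of shape $m+1$.
Hence $w$ has a nonnegative mean under each of the laws $\pm\Bi(m,p)$.

Let $\psi>0$ and write $t=x_2-(m-x_1)$.
If $\xi\ge0$ then $\Pr(x_1\ne m)\le me^{-\psi/2}$, and if $\xi\le0$ then $\Pr(x_2\ne0)\le me^{-\psi/2}$.
Therefore $\E_{\xi,\psi}w(t)\ge-2me^{-\psi/2}\max|w|$ for all $\xi$.
Integrating against $G_\psi$ and letting $\psi\to\infty$ gives $\sum_jw(j)c_j\ge0$.
Since $w(\pm j)c_{\pm j}/c_0=q_j^\pm\, j!\,\E U^{\pm j}$, this is \eqref{cert}.

{\it Step 2.}
Let $N=2d\le m$ be even and put $n=d+1$.
In terms of Laguerre polynomials, set $Q=(L_d^{(1)}/n)^2$ and $\Phi(u)=\E\,Q(uZ)$.
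Note that $Q(0)=1$.
The multiplication formula
$L_d^{(1)}(ux)=\sum_{i=0}^d\binom n{i+1}u^i(1-u)^{d-i}L_i^{(1)}(x)$
and the identity $L_i^{(1)}=\sum_{l\le i}L_l$ give
$$
uL_d^{(1)}(ux)=\sum_{l=0}^d\tau_lL_l(x),\qquad \tau_l=\sum_{i>l}\binom ni u^i(1-u)^{n-i}.
$$
By orthonormality, $\Phi(u)=(nu)^{-2}\sum_l\tau_l^2$.
For $0<u\le1$ the $\tau_l$ are binomial tail probabilities with sum $nu$, so
$$
\Phi(u)\le\frac{1-(1-u)^n}{nu}\le\frac1{1+du/2}.
$$
For the last inequality, note that $nu-\{1-(1-u)^n\}(1+du/2)$ vanishes at zero and has derivative $(n+1)\{1-(1-u)^d(1+du)\}/2\ge0$.
For $u\ge1$ we have $|\tau_l|\le(2u)^n$, and so $\Phi(u)\le2(2u)^N$.
Consequently,
\begin{equation}
\Phi(4u/d)\,\le\,\frac1{1+2u}+2\Big(\frac{16u}N\Big)^N\qquad(u>0).
\label{Phi}
\end{equation}

{\it Step 3.}
Put $\Lambda_N=(\E U^N\,\E U^{-N})^{1/(2N)}$.
Choose $s>0$ so that $\tilde U=U/s$ satisfies $\E\tilde U^N=\E\tilde U^{-N}=\Lambda_N^N$.
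We have
$$
1-\frac1{1+2u}-\frac1{1+2/u}=\frac3{2u+5+2/u}\ge\frac1{3\max(u,1/u)},
$$
and Jensen's inequality gives $\E[1/\max(\tilde U,1/\tilde U)]\ge1/(2\Lambda_N)$.
Apply \eqref{cert} to $Q_+(u)=Q(4u/(ds))$ and $Q_-(u)=Q(4su/d)$.
By \eqref{Phi} we obtain
$$
1\le24\,\Lambda_N(16\Lambda_N/N)^N .
$$
This is impossible if $\Lambda_N<N/32$.
Since $\Lambda_N$ is nondecreasing in $N$ and at least one, $\Lambda_N\ge\max\{1,(N-1)/32\}\ge N/33$ for every $N\le m$, even or odd.
Finally, $\sqrt{c_Nc_{-N}}/c_0=\Lambda_N^N\,b_N(0)/b_0(0)$ and
\begin{equation}
\frac{b_N(0)}{b_0(0)}=\prod_{i=1}^N\frac{m-N+i}{m+i}\ge\prod_{i=1}^N\frac i{N+i}\ge4^{-N}.
\label{bin}
\end{equation}
\done

\head{2.3. Effect on the posterior mean}

\head{Corollary 2.1.}
Consider a consistent data-free prior on $\mathbb R$, and let $1\le N\le m$.
There is a sign $\epsilon=\pm1$, depending only on the prior and $N$, such that for every $K$ and every data set with $\epsilon t_k\ge N$
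$$
\Epost[e^{-\epsilon N\xi_k}]\le(132/N)^N\qquad\text{and}\qquad\Epost[\epsilon\xi_k]\ge\log(N/132).
$$

\pf
By Theorem 2.1 and symmetry we may suppose that $c_N\ge(N/132)^Nc_0$.
Given $\psi$ and data with $t_k=j\ge N$, the mean of $e^{-N\xi_k}$ is $M_\psi(j-N)/M_\psi(j)$.
By log-convexity this is at most $M_\psi(0)/M_\psi(N)=c_0b_N/(c_Nb_0)\le c_0/c_N$.
Average over $\psi$ and apply Jensen's inequality.
\done

To interpret the corollary, fix $\psi_0$ and $\xi_0>0$, and choose any consistent prior for each $m$.
When $\xi_k=\pm\xi_0$, the ratio $t_k/m$ converges in probability to $\pm\tau$, where $\tau=\sinh\xi_0/\{\cosh\xi_0+\cosh(\psi_0/2)\}$.
Take $N=\lceil\tau m/2\rceil$.
For one of the two signs, which may depend on $m$, the posterior mean misses $\xi_k$ by at least $\log m-O(1)$ with probability tending to one.
The first inequality shows that the whole posterior is displaced.

\sect{3}{An example attaining the bound}

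Let $A\ge2$ and $R=\log(Am)+5$.
Let $W=W_0+\sum_{l\ge1}l^{-3/2}W_l$ be a sum of independent variables, where $W_0$ has density proportional to $e^{-|w|/2}$ on $|w|\le R+3$, and the other $W_l$ are uniform on $(-1,1)$.

\head{Theorem 3.1.}
There is an absolute constant $A$ such that, for every $m\ge2$, some consistent data-free prior on $\mathbb R$ has
\begin{equation}
c_j\,\propto\,\binom{2m}{m+j}\E\,e^{jW}\qquad(|j|\le m).
\label{cj}
\end{equation}
It satisfies $\min_jc_j\ge(Cm)^{-m}$, and $|\E[\xi_k|t_k=j,\psi]|\le\log m+|\psi|/2+C$ for $|j|<m$.

\vspace{3mm}
Together with Theorem 2.1 this gives \eqref{main}.
In view of \eqref{mom}, we must show that $c_j/b_j(\psi)$ is a moment sequence for every $\psi$.
We will write it as the moment sequence of a nonnegative function plus a remainder, and then show that the remainder is harmless.

Write $\hat h(z)=\int e^{z\theta}h(\theta)d\theta$.
The density $\omega$ of $W$ is even and unimodal, since convolution preserves these two properties together.
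Uniformly in $m$ and $A$,
\begin{equation}
\begin{gathered}
|W|\le R+6,\qquad \omega(w)\ge e^{-|w|/2}/C\quad(|w|\le R),\\
\Pr(|W|>w)\le Ce^{-w/2},\qquad|\hat\omega(iy)|\le Ce^{-|y|^{2/3}/C}.
\end{gathered}
\label{om}
\end{equation}
The last bound follows from $|\hat\omega(iy)|\le\prod_l\min(1,l^{3/2}/|y|)$.
In particular $\omega$ is smooth.

\head{3.1. Interpolation of the coefficients}

For $a>0$ put $\mu=m/\sinh a$, $\nu=\min(\mu,m)$, $V=m(m+1)/\sinh^2a$ and $v=1/(e^{2a}-1)$.
Define
\begin{equation}
f(z)=e^{-az}\sum_{l=0}^m\frac{(m+l)!}{(m-l)!\,l!}\,\frac{v^l}{(z+1)\cdots(z+l)},\qquad P(z)=f(z)\prod_{i=1}^m\frac{z+i}i .
\label{f}
\end{equation}
Up to normalization $f$ is an associated Legendre function of $\coth a$, and the identities in the next lemma are classical.
The function $P$ is $e^{-az}$ times a polynomial.

\head{Lemma 3.1.}
(i) $\partial_a^2f=(z^2+V)f$.

(ii) $b_j(\psi)=(2\sinh a)^mP(j)\,b_j(0)/b_0(0)$ for $|j|\le m$.

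(iii) $f(z)f(-z)=\sum_{l=0}^m\beta_l\sinh^{-2l}a$, where $\beta_0=1$ and
$$
\frac{\beta_{l+1}}{\beta_l}=\frac{2l+1}{2l+2}\cdot\frac{(m-l)(m+l+1)}{(l+1)^2-z^2}.
$$

\pf
The sum in \eqref{f} is $S={}_2F_1(-m,m+1;z+1;-v)$.
It solves $v(1+v)S_{vv}+(z+1+2v)S_v=m(m+1)S$.
This is (i), since $\partial_av=-2v(1+v)$ and $4v(1+v)=\sinh^{-2}a$.

For $j\ge0$, direct expansion gives $b_j=e^{a(m-j)}\binom mj\,{}_2F_1(-m,j-m;j+1;e^{-2a})$.
Pfaff's transformation turns this into $(2\sinh a)^m\binom mjf(j)$, which is (ii).
In $P(-j)$ only the terms $l\ge j$ survive.
Thus $P(-j)$ and $P(j)$ solve the same equation (i), and both are asymptotic to $\binom{m+j}me^{-ja}$ as $a\to\infty$.
Hence they are equal.

A product of two solutions of (i) satisfies $F_{aaa}=4(z^2+V)F_a+2V_aF$.
So does the sum in (iii), because $\partial_a^2\sinh^{-2l}a=4l^2\sinh^{-2l}a+2l(2l+1)\sinh^{-2l-2}a$.
For $z=iy\ne0$ the solutions are spanned by $f(z)f(-z)$ and $f(\pm z)^2\sim e^{\mp2iya}$, so only one of them tends to $1$ as $a\to\infty$.
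This proves (iii) for imaginary $z$, and both sides are rational in $z$.
\done

Put $\sigma(y)=|f(iy)|^{-2}$.
At $z=iy$ all terms in (iii) are positive.
The ratio of consecutive terms exceeds $e$ when $l+1\le\nu/4$ and $|y|\le\nu/4$.
Therefore
\begin{equation}
0<\sigma\le1,\qquad\sigma(y)\le e^{1-\nu/4}\quad(|y|\le\nu/4).
\label{sig}
\end{equation}

\head{Lemma 3.2.}
The function $\varrho(z)=-\partial_af(z)/f(z)-z$ satisfies $\varrho(0)\le\mu$ and
$$
\varrho(x)=\frac2\pi\int_0^\infty\frac{y^2}{x^2+y^2}\{1-\sigma(y)\}\,dy\qquad(x\ge0).
$$

\pf
The function $\varrho$ is real rational in $z$ and vanishes at infinity.
Suppose that $f(z)=0$ at some $a$, with $\mathrm{Re}\,z>0$.
Then Lemma 3.1(i) gives $\int_a^\infty\{|\partial_af|^2+(z^2+V)|f|^2\}=0$, which would require $z^2<0$.
Together with $|f(iy)|\ge1$, this shows that $\varrho$ has no pole in $\mathrm{Re}\,z\ge0$.
Cauchy's formula, applied to $2z\varrho(z)/(z^2-x^2)$, yields
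$\varrho(x)=-(2/\pi)\int_0^\infty y\,\mathrm{Im}\,\varrho(iy)/(x^2+y^2)\,dy$.
At $z=iy$ the Wronskian $\mathrm{Im}(\bar f\,\partial_af)$ is constant in $a$, with value $-y$.
Hence $\mathrm{Im}\,\varrho(iy)=-y\{1-\sigma(y)\}$.
The case $x=0$ follows by monotone convergence.

Finally, $f(0)$ is the average over $\phi$ of $\{(\cosh a+\cos\phi)/\sinh a\}^m$, and
$$
-\partial_a\log\frac{\cosh a+\cos\phi}{\sinh a}=\frac{1+\cosh a\cos\phi}{\sinh a\,(\cosh a+\cos\phi)}\le\frac1{\sinh a}.
$$
This gives $\varrho(0)\le\mu$.
\done

\head{3.2. A positive part and a remainder}

Let $\chi=(\cosh a-\cosh\theta)_+/\sinh a$.
Let $\kappa_0(\theta)$ and $\kappa_1(\theta)$ be $\chi^m$ and $\partial_a\chi^m$, both divided by $\int\partial_a\chi^m\,d\theta$.
For $|\theta|<a$ we have
$$
\kappa_1=\mu\kappa_0\,\frac{\cosh a\cosh\theta-1}{\cosh a-\cosh\theta}
=|\kappa_0'|+\mu\kappa_0\,\frac{\sinh\{(a-|\theta|)/2\}}{\sinh\{(a+|\theta|)/2\}},
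$$
and hence
\begin{equation}
\max(|\kappa_0'|,\,\mu\kappa_0)\le\kappa_1\le|\kappa_0'|+\mu e^{-|\theta|}\kappa_0 .
\label{kap}
\end{equation}
Let $\Theta$ have density $\kappa_1$ and be independent of $W$.
For $0\le x\le x'$, \eqref{kap} and the form of $\kappa_0$ give
\begin{equation}
\kappa_0(x)\le\Pr(\Theta>x)\le(1+\mu)\kappa_0(x),\qquad
\kappa_0(x')\le\kappa_0(x)e^{-\mu(\cosh x'-\cosh x)} .
\label{tail}
\end{equation}
Set $\Omega_0=\omega*\kappa_0$, $\Omega_1=\omega*\kappa_1$ and
$$
r_j=\hat\Omega_1(j)+\{|j|+\varrho(|j|)\}\,\hat\Omega_0(j).
$$

\head{Lemma 3.3.}
With $c_j$ as in \eqref{cj}, the vector $(r_j)_{|j|\le m}$ is a positive multiple of $(c_j/b_j(\psi))$.
Moreover, $r_j=\hat h(j)+\varepsilon_j$ for a function $h$ with $\Omega_1\le h\le4\Omega_1$, where
$$
\varepsilon_j=-\frac2\pi\int_0^\infty\frac{y^2}{j^2+y^2}\,\sigma(y)\,\hat\Omega_0(iy)\,dy,\qquad-\frac12\int h\le\varepsilon_0\le2 .
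$$

\pf
Put $\alpha_\pm=(a\pm\theta)/2$.
On $|\theta|<a$ we have $\chi=2/(\coth\alpha_++\coth\alpha_-)$ and $\partial_a^2-\partial_\theta^2=\partial_{\alpha_+}\partial_{\alpha_-}$.
It follows that $(\partial_a^2-\partial_\theta^2)\chi^m=V\chi^m$.
Thus $g=\int e^{j\theta}\chi^md\theta$ solves the equation in Lemma 3.1(i) with $z=j$.
No boundary terms arise, since $m\ge2$.

For $j\ge0$, the Wronskian $f(j)\{\partial_ag+jg+\varrho(j)g\}$ is therefore constant in $a$.
As $a\to\infty$ we have $f(j)\varrho(j)g=O(ae^{-2a})$, while
$$
\partial_ag+jg=\int_{-a}^a e^{j\theta}m\chi^{m-1}\,\frac{\cosh(a+\theta)-1}{\sinh^2a}\,d\theta .
$$
Substituting $u=e^{\theta-a}$, we find that the constant is $2m\int_0^1u^j(1-u)^{m-1}du=2/\binom{m+j}m$.
Hence $\partial_ag+\{j+\varrho(j)\}g=2/P(j)$.
Multiplication by $\E e^{jW}$, Lemma 3.1(ii) and symmetry in $j$ give the first assertion.

The function $\Omega_0$ is smooth, even, unimodal and compactly supported.
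Define
$$
h_y(\theta)=\int_{|\theta|}^\infty\{1-\cos y(s-|\theta|)\}\,|\Omega_0'(s)|\,ds
=y\int_{|\theta|}^\infty\sin y(s-|\theta|)\,\Omega_0(s)\,ds .
$$
Then $0\le h_y\le2\Omega_0$, and $h_y''+y^2h_y=y^2\Omega_0-y^2\hat\Omega_0(iy)\delta_0$ in the sense of distributions.
Therefore
$$
\hat h_y(j)=\frac{y^2}{j^2+y^2}\{\hat\Omega_0(j)-\hat\Omega_0(iy)\}.
$$
Integration by parts and Fourier inversion give
\begin{align*}
\int e^{j\theta}|\Omega_0'|\,d\theta-|j|\hat\Omega_0(j)
&=2\Omega_0(0)-|j|\int e^{-|j\theta|}\Omega_0\,d\theta\\
&=\frac2\pi\int_0^\infty\frac{y^2}{j^2+y^2}\hat\Omega_0(iy)\,dy .
\end{align*}
Now set
$$
h=\Omega_1+|\Omega_0'|+\frac2\pi\int_0^\infty\{1-\sigma(y)\}\,h_y\,dy .
$$
The two identities above and Lemma 3.2 yield $\hat h(j)=r_j-\varepsilon_j$.
By \eqref{kap}, the second term of $h$ is at most $\Omega_1$.
The third is nonnegative by \eqref{sig}, and is at most $2\varrho(0)\Omega_0\le2\Omega_1$.
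It follows also that $\int h\le2+2\varrho(0)\hat\Omega_0(0)=2r_0\le4$.
This gives the bounds on $\varepsilon_0=r_0-\int h$.
\done

\head{3.3. Two polynomial inequalities}

We use two classical facts on a polynomial $p$ of degree at most $n\ge1$, see Borwein and Erd\'elyi (1995).
Nikolskii's inequality states that $\max_{[0,1]}|p|\le Cn^2\int_0^1|p|$.
Bernstein's growth inequality implies that $|p(x)|\le e^{Cn\sqrt{|x|}}\max_{[0,1]}|p|$ for complex $x$.

\head{Lemma 3.4.}
Let $p$ have degree at most $n$, and put $D=\int_0^1|p(x)|\,n^2(1+n^2x)^{-2}dx$.
Then $|p(x)|\le CDe^{Cn\sqrt{|x|}}$ for $x\le0$, and $|p(x)|+n^{-2}|p'(x)|\le CD$ for real $|x|\le n^{-2}$.

\pf
Define a polynomial of degree $2n-2$ by $F(\sin^2\vartheta)=\{\sin n\vartheta/(n\sin\vartheta)\}^4$.
It satisfies $F\le4(1+n^2x)^{-2}$ on $[0,1]$ and $F\ge(2/\pi)^4$ on $(-\infty,n^{-2}]$.
Nikolskii's inequality gives $\max_{[0,1]}|pF|\le CD$.
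Apply the growth inequality to $pF$ and $F$, use Cauchy's estimate on circles of radius $n^{-2}$ for their derivatives, and divide by $F$.
\done

\head{Lemma 3.5.}
Let $Q$ be a polynomial of degree at most $m$, nonnegative on $[1,\infty)$.
Put $I=\int Q(\cosh\theta)\Omega_1(\theta)d\theta$ and $X_1=1+1/\mu$.

(i) $\max_{[-1,1]}|Q|\le Ce^{C\sqrt\nu}I$, where $C$ does not depend on $A$.

(ii) For each $\mu_1$ there is a constant $C_1$, depending only on $\mu_1$, with the following property.
If $\mu\le\mu_1$ and $A\ge C_1$, the oscillation of $Q$ on $[-1,A^{1/4}X_1]$ is at most $C_1A^{-1/4}I$.

\pf
Define $\ell>0$ by $\cosh\ell=X_1$.
Let $2\le A'\le A$ and $X_2=A'm\cosh a$, so that $X_1/X_2\le3/(4m)$.
We first show that
\begin{equation}
\Omega_1(\theta)\ge\frac{e^{-(\theta-\ell)/2}}{C(1+\nu)}\Big(1-\frac{\cosh\theta}{X_2}\Big)^m\qquad(\theta\ge\ell,\ \cosh\theta\le X_2).
\label{low}
\end{equation}
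Recall that $\Omega_1(\theta)=\E\,\omega(\theta-\Theta)$.
If $a\le2$, then $|\Theta|\le2$, $\ell\le C$ and $\theta\le R-2$, so \eqref{low} follows from \eqref{om}.

Let $a>2$, in which case $\nu=\mu$, and put $s=\max(\ell,\theta-R)$.
Since $\cosh(s+1)-\cosh s\ge1/(2\mu)$, \eqref{kap} and \eqref{tail} give
$$
\Pr(s\le\Theta\le s+1)\ge\kappa_0(s)-\kappa_0(s+1)\ge\kappa_0(s)/3 .
$$
On this event $-1\le\theta-\Theta\le\min(R,\theta-\ell)$, so $\omega(\theta-\Theta)\ge e^{-(\theta-\ell)/2}/C$.
If $s=\ell$, then $\kappa_0(s)/\kappa_0(0)=\{1-\coth(a/2)/m\}^m\ge1/C$.
If $s=\theta-R$, then $\cosh s\le2e^{-R}\cosh\theta$, and so
$\kappa_0(s)/\kappa_0(0)\ge(1-\cosh s/\cosh a)^m\ge(1-\cosh\theta/X_2)^m$.
Finally, $\kappa_0(0)\ge1/(2+2\mu)$ by \eqref{tail}.
This proves \eqref{low}.

Apply Lemma 3.4 with $n=2m$ to $p(x)=Q(X)(1-x)^m$, where $X=X_1+x(X_2-X_1)$.
Put $\Delta=(X_2-X_1)/n^2$, so that $n^2x=(X-X_1)/\Delta$.
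From $m/\nu=\max(\sinh a,1)$ and $1\le\nu X_1\le1+\nu$ we obtain
$$
\frac{A'}{C(1+\nu)}\le\frac\Delta{X_1}\le CA' .
$$
With $X=\cosh\theta$ we have $dX\le X\,d\theta$, $e^{\theta-\ell}\le2X/X_1$ and $(1-x)^m\le4(1-X/X_2)^m$.
Thus \eqref{low} yields
\begin{align*}
D&\le C(1+\nu)\,I\sup_{X\ge X_1}\frac{\Delta X^{3/2}X_1^{-1/2}}{(\Delta+X-X_1)^2}\\
&\le C(1+\nu)\Big\{\frac{X_1}\Delta+\Big(\frac\Delta{X_1}\Big)^{1/2}\Big\}I
\,\le\,C(1+\nu)^2\sqrt{A'}\,I .
\end{align*}
For (i) take $A'=2$.
When $|X|\le1$ we have $x\le0$, $|Q(X)|\le|p(x)|$ and $n^2|x|\le C(1+\nu)$, so the first bound of Lemma 3.4 applies.
For (ii) take $A'=A$.
When $A$ is large in terms of $\mu_1$, the stated interval lies in $|x|\le n^{-2}$, where $|Q'(X)|\le CD/\Delta$.
Its length is at most $2A^{1/4}X_1$, and (ii) follows.
\done

\head{3.4. Proof of Theorem 3.1}

Let $\psi\ne0$, and let $Q\ne0$ be as in Lemma 3.5.
Write $Q(\cosh\theta)=\sum_{|j|\le m}q_je^{j\theta}$ and $I_h=\int Q(\cosh\theta)h(\theta)d\theta\ge I>0$.
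We will choose $A$ so that
\begin{equation}
\sum_jq_jr_j\,=\,I_h+\sum_jq_j\varepsilon_j\,>\,0 .
\label{pos}
\end{equation}

{\it Large $\mu$.}
The sum $\sum_jq_jy^2/(j^2+y^2)$ is the mean of $Q(\cos\phi)$ under the density $ye^{-y|\phi|}/2$.
By \eqref{kap}, $|\hat\Omega_0(iy)|\le|\hat\omega(iy)|/\mu$.
Hence \eqref{om}, \eqref{sig} and Lemma 3.5(i) give
$$
\Big|\sum_jq_j\varepsilon_j\Big|\le\frac C\mu\,e^{C\sqrt\nu}\big(e^{-\nu/4}+e^{-\nu^{2/3}/C}\big)I\le\frac{C_*}\mu I ,
$$
where $C_*$ is independent of $A$.
Thus \eqref{pos} holds for $\mu\ge\mu_1=2C_*$.

{\it Small $\mu$.}
Let $\mu\le\mu_1$, and put $\eta=C_1A^{-1/4}$.
The $q_j$ are the Fourier coefficients of $Q(\cos\phi)$.
By Lemma 3.5(ii) we have $|Q-q_0|\le\eta I$ on $[-1,A^{1/4}X_1]$, $q_0\ge-\eta I$, and $|q_j|\le\eta I$ for $j\ne0$.
Since $|y\hat\kappa_0(iy)|\le\int|\kappa_0'|\le1$, we also have
$\sum_{j\ne0}|\varepsilon_j|\le C\int_0^\infty y|\hat\omega(iy)|dy\le C$.

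Let ${\cal B}=\{\theta:\cosh\theta\le A^{1/4}X_1\}$.
Using $\cosh(\Theta+W)\le e^{|W|}\cosh\Theta$, \eqref{om} and \eqref{tail}, we get
$$
\int_{{\cal B}^c}h\le4\Pr(\Theta+W\notin{\cal B})\le CA^{-1/16}+4(1+\mu_1)e^{-A^{1/8}} .
$$
Since $\int h\ge1$, it follows that $\int_{\cal B}h\ge\frac34\int h$ for large $A$.
If $q_0\ge0$, then
$$
-q_0\varepsilon_0\le\frac{q_0}2\int h\le\frac23\,q_0\int_{\cal B}h\le\frac23I_h+C\eta I .
$$
If $q_0<0$, then $|q_0\varepsilon_0|\le2\eta I$.
In both cases $\sum_jq_jr_j\ge(1/3-C\eta)I$.
Therefore \eqref{pos} holds for a large absolute constant $A$.

{\it Existence of the prior.}
Let ${\cal C}\subset\mathbb R^{2m+1}$ be the convex cone generated by the vectors $(e^{j\xi})_{|j|\le m}$, $\xi\in\mathbb R$.
Its dual cone consists of the $(q_j)$ with $\sum_jq_je^{j\theta}\ge0$ for all $\theta$.
As $r_j=r_{-j}$, symmetrization extends \eqref{pos} to every nonzero member of the dual cone.
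Hence $(c_j/b_j(\psi))$ is an interior point of ${\cal C}$.
The same is true at $\psi=0$, where the vector is proportional to $(\E e^{jW})$.

An interior point is a strictly positive combination of finitely many generators that span $\mathbb R^{2m+1}$.
The same generators serve for nearby $\psi$, with continuous weights.
A partition of unity then gives finitely supported measures, with weights continuous in $\psi$, whose exponential moments are $c_j/b_j(\psi)$.
Multiply them by $(2\cosh\xi+2\cosh a)^m$ to obtain $G_\psi$.
With any $\pi$, the prior is consistent by Proposition 2.1.

{\it The two bounds.}
We have $1\le\E e^{jW}\le(Cm)^{|j|}$, and so $c_j\ge(4Cm)^{-m}$.
Next, $b_j(\psi)/b_j(0)$ is the mean of $e^{a(x_1-x_2)}$ when $m+j$ successes are placed at random among the $2m$ trials.
One more success changes it by a factor between $e^{-a}$ and $e^a$.
Hence $|\log\{M_\psi(j+1)/M_\psi(j)\}|\le R+6+a$.
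By convexity, the same bound holds for $\E[\xi_k|t_k=j,\psi]=(\log M_\psi)'(j)$ in absolute value when $|j|<m$.
\done

\sect{4}{Extension to a bounded range}

The proof of Theorem 2.1 lets $\psi$ tend to infinity.
A different argument shows that two fixed values of $\psi$ already produce an obstruction.

\head{Theorem 4.1.}
Suppose that a data-free prior satisfies $c_j(0)=c_j(\psi)=c_j$ for all $j$ and for one $\psi\ne0$ with $\mu=m/\sinh(|\psi|/2)\ge1$.
Then
$$
\sqrt{c_Nc_{-N}}\,\ge\,\Big(\frac N{C\mu}\Big)^{N/2}c_0\qquad(1\le N\le m).
$$

\pf
By log-convexity and \eqref{bin} we may assume $N\ge100\mu$.
Then $\mu/3\le me^{-a}\le\mu$.
Choose $s\in[9\mu,11\mu]$ such that $s-1/2$ is an odd integer, and put $q=3s$ and $x_*=N-1/2$.

{\it Step 1: estimates of $P$.}
Let $z=x+iy$ with $x\in\mathbb Z+1/2$.
Each positive half-integer occurs at most twice among the numbers $|x+i|$, so $\prod_{i\le l}|z+i|\ge l!/4^l$.
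The sum in \eqref{f} is therefore at most $\sum_lV^l/l!^2\le e^{3\mu}$ in modulus.
Since $|\Gamma(m+1+z)|\le\Gamma(m+1+x)$, it follows that
\begin{equation}
|P(z)|\le C^{\mu+|x|}\mu^x/|\Gamma(1+z)|\qquad(-m/2\le x\le m).
\label{Pup}
\end{equation}
For integers $j\ge0$, the term $l=0$ gives $P(\pm j)\ge(\mu/3)^j/j!$.

Considering $l\le s/2$ and $l>s/2$ separately, we find $\prod_{i\le l}|i^2-s^2|\ge(s^2/22)^l$.
As $V\le3\mu^2/2$, Lemma 3.1(iii) gives $|f(s)f(-s)-1|\le\sum_{l\ge1}(33/81)^l<1$.
Thus $f(-s)>0$.
The product $\prod_{i\le m}(i-s)$ has an odd number of negative factors, and hence $P(-s)<0$.

{\it Step 2: three lines.}
By \eqref{mom} and Lemma 3.1(ii), a positive multiple $\tilde M$ of $M_\psi$ satisfies $M_0(j)=\tilde M(j)P(j)$ for $|j|\le m$.
Therefore
$$
H(z)=\frac{\mu^{z+2q}\{M_0(z)-\tilde M(z)P(z)\}}{\Gamma(z+2q)\sin\pi z}
$$
is holomorphic on the strip $-q\le\mathrm{Re}\,z\le x_*$.
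It is bounded there by Stirling's formula.

Let $\varphi$ be the piecewise linear function interpolating $\log M_0$ at the integers and at $-s$.
It is convex.
On the two boundary lines, log-convexity gives
$$
|M_0(z)|\le e^{\varphi(x)},\qquad|\tilde M(z)|\le2e^{\varphi(x)}\,\Gamma(|x|+1)(3/\mu)^{|x|}.
$$
On these lines $|\sin\pi z|=\cosh\pi y$, and we use $|\Gamma(u+iy)|\ge\Gamma(u)/\sqrt{\cosh\pi y}$ for $u\ge1/2$.
On the left line the reflection formula gives in addition $|\Gamma(1+z)\Gamma(z+2q)\sin\pi z|=\pi$.
Combining these facts with \eqref{Pup} and $27\mu\le q\le33\mu$, we obtain
$$
|H(-q+iy)|\le C^\mu e^{\varphi(-q)},\qquad|H(x_*+iy)|\le(C\mu/N)^{x_*+q}\,e^{\varphi(x_*)} .
$$
On the other hand, $P(-s)<0$ implies $|H(-s)|\ge C^{-\mu}e^{\varphi(-s)}$.
Let $d_-$ and $d_+$ be the slopes of the chords of $\varphi$ over $[-q,-s]$ and $[-q,x_*]$.
Since $q-s\ge18\mu$, Hadamard's three lines theorem yields
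$$
d_+-d_-\ge\log\{N/(C\mu)\}.
$$

{\it Step 3.}
Put $d_0=\{\varphi(N)-\varphi(0)\}/N$.
Convexity gives $d_0\ge d_+$ and $\varphi(0)-\varphi(-N)\le(N-s)d_-+sd_0$.
Hence
$$
\varphi(N)+\varphi(-N)-2\varphi(0)\ge(N-s)(d_+-d_-)\ge N\log\{N/(C\mu)\},
$$
where we used $s\log(N/\mu)\le11N$.
Now apply \eqref{bin}.
\done

Suppose that a data-free prior is consistent on an interval containing $[0,B]$, where $B\ge1$, and let $m\ge\sinh(B/2)$.
Theorem 4.1 gives $c_0\le(Ce^{-B/4})^m$.
Corollary 2.1 holds, with the same proof, when $N/132$ is replaced by $e^{B/4}\sqrt{N/m}/C$.
At $\psi_0=0$ and one of the values $\xi_k=\pm1$, the error of the posterior mean is therefore at least $B/4-C$ with probability tending to one as $m\to\infty$.

\sect{5}{Discussions}

\head{5.1. Dependence on the data}

The obstruction disappears once a prior may depend on the totals.
Take a fixed probability measure $G$, and assign to the $k$-th stratum the prior $G(d\xi_k)/\int pm(t_k|\xi,\psi)G(d\xi)$.
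The posterior of $\psi$ is then exactly the one based on the conditional likelihood, while the posterior of $\xi_k$ given $\psi$ is the ordinary one under $G$.
This is the device of Yanagimoto and Miyata (2022), with integration in place of profiling.
Corollary 2.1 shows that, within the product form considered here, some such dependence is necessary for their aim of estimating all the components.

\head{5.2. Scope of the results}

The lower bounds concern exact consistency under product priors.
They do not cover hierarchical priors that learn the distribution of the intercepts, and they do not exclude data-free priors with a small nonzero asymptotic bias.
The constant $132$ has not been optimized, and the bound on $c_0$ is informative only for large $m$.
Sharpness has been proved for consistency on the whole line.
We have not shown that the rate $e^{-Bm/4}$ for a bounded range is attained, and we have not treated arms of unequal sizes.

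\head{References}
\begin{list}{}{\leftmargin .28in \itemindent -.25in \itemsep 0in \parsep 0in}
\item Arellano, M., Bonhomme, S., 2009. Robust priors in nonlinear panel data models. Econometrica 77, 489-536.
\item Borwein, P., Erd\'elyi, T., 1995. Polynomials and Polynomial Inequalities. Springer, New York.
\item Cressie, N., Holland, P.W., 1983. Characterizing the manifest probabilities of latent trait models. Psychometrika 48, 129-141.
\item Lancaster, T., 2002. Orthogonal parameters and panel data. Rev. Econ. Stud. 69, 647-666.
\item Lindsay, B., Clogg, C.C., Grego, J., 1991. Semiparametric estimation in the Rasch model and related exponential response models, including a simple latent class model for item analysis. J. Am. Statist. Assoc. 86, 96-107.
\item Neyman, J., Scott, E.L., 1948. Consistent estimates based on partially consistent observations. Econometrica 16, 1-32.
\item Rice, K.M., 2004. Equivalence between conditional and mixture approaches to the Rasch model and matched case-control studies, with applications. J. Am. Statist. Assoc. 99, 510-522.
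\item Rice, K., 2008. Equivalence between conditional and random-effects likelihoods for pair-matched case-control studies. J. Am. Statist. Assoc. 103, 385-396.
\item Yan, Z., Zhang, Z., Chen, M., Li, J., Fern\'andez-Val, I., 2026. Robust priors in nonlinear panel models with individual and time effects. arXiv:2604.03663.
\item Yanagimoto, T., Miyata, Y., 2022. A pair of novel priors for improving and extending the conditional MLE. arXiv:2207.03092.
\end{list}

\end{document}
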